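# Action Languages Based Actual Causality for Arbitrary Formulas: Sound and Complete ASP Programs and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that evaluates actions by their consequences needs to compute what they caused. Sarmiento, Bourgne, Inoue, Cavalli and Ganascia formalised Wright's NESS test in an action language and stated that an answer set program computes it for subsumption-minimal formulas in disjunctive normal form (DNF). We show that this statement needs correction, and we prove soundness and completeness with no restriction on formulas. A fixed disjunctive program with polynomial grounding computes all direct NESS-causes and all causal chains built from them. A stratified program suffices for a class containing all DNFs, CNFs and read-once formulas, while the problem is NP-complete at depth three with two occurrences per literal. The published recursive definition of NESS-causes also contains a disjointness condition, which chains ignore. For that definition we give a program that enumerates exactly the sufficient sets, with grounding exponential only in the time of the effect. We prove that this form of causation is PSPACE-complete even on minimal DNFs, so it has no polynomial translation into ground ASP unless the polynomial hierarchy collapses.

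## 1 Introduction

Our goal is a causal reasoner for ethical decision-making that accepts any condition expressible in the underlying action language. The starting point is the work of Sarmiento et al. (2022a). They define three relations: direct NESS-causes of a formula, NESS-causes of a formula, and actual causes of an event. Their Theorems 1–3 state that a logic program, here called $\Pi_0$, computes these relations for satisfiable, tautology-free, subsumption-minimal DNFs.

This paper has two purposes. The first is to remove the restriction on formulas, which also requires repairing two mismatches between $\Pi_0$ and the definitions. The second is to determine what kind of program each relation needs.

We call *strict* the recursive definition of NESS-causes as published, and *relaxed* the same definition without its disjointness condition. Section 5 states both, together with the conventions under which we read the original definitions. All programs in the table are independent of the domain, and $t$ is the time of the effect.

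| Relations | Formulas | Sound and complete program | Decision problem |
|---|---|---|---|
| direct; relaxed NESS and actual | all | disjunctive, polynomial grounding (Theorem 1) | NP-complete (Theorem 4) |
| direct; relaxed NESS and actual | modular, including DNF, CNF and read-once | stratified, polynomial grounding (Theorem 2) | in P |
| strict NESS and actual | all | normal, brave entailment, grounding $2^t\cdot\mathrm{poly}$ (Theorem 3) | PSPACE-complete, even on minimal DNFs (Theorem 5) |

Section 2 presents the difficulties through examples. Section 3 recalls the action language, and Section 4 discusses earlier work. Section 5 defines and characterises the causal relations. Section 6 gives the programs and the theorems, and Section 7 concludes. The Appendix contains the proofs.

## 2 Three Difficulties for Causal Reasoning in Computational Ethics

The following examples adapt the polluted lake of Sarmiento et al. (2022a). All fluents are initially false.

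**Example 1 (pollution: many alternatives).** A treatment plant fails when $n$ pollutants are present. Each can arrive by the river ($p_i$) or by the sewer ($q_i$), so the failure condition is $\bigwedge_{i\le n}(p_i\vee q_i)$. Its minimal DNF has $2^n$ terms.

Conversion to DNF is therefore not an efficient way around the restriction. The other two difficulties arise even when the restriction is respected.

**Example 2 (pollution: overlapping effects).** At time 0, action $a$ releases lead ($p$), and action $b$ releases both lead and mercury ($p\wedge q$). The plant fails when $p\wedge q$ holds, as it does at time 1.

The definition of direct NESS-causes asks for a minimal set of events, and the only one is $\{(b,0)\}$. However, $\Pi_0$ also reports $(a,0)$.

**Example 3 (pollution: one action, two roles).** At time 0, action $a$ opens an outfall ($p$) and action $b$ fills a tank with waste ($r$). At time 1, the condition $p\wedge r$ triggers a discharge $u$, which pollutes the lake ($q$). We ask for the causes of $p\wedge q$ at time 2.

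The direct causes are $(a,0)$ and $(u,1)$. To reach $b$, one must replace $(u,1)$ by its own causes $\{(a,0),(b,0)\}$. The published definition requires the replacement to be disjoint from the set of direct causes, so it forbids this step. Yet $\Pi_0$ reports $(b,0)$.

In the last two examples one might prefer the verdict of the program to that of the definition. We therefore give exact programs for both the strict and the relaxed definition. Remark 1 covers the alternative verdict in Example 2.

## 3 Action Language Semantics

We use the language of Sarmiento et al. (2022a). There is a finite set of fluents. There is also a finite set of events, divided into *actions* and *exogenous events*. A *state* contains exactly one of the literals $f,\neg f$ for each fluent $f$.

The formulas of $\mathcal P$ are built from literals with $\wedge$ and $\vee$, of any positive arity. For a set $V$ of literals, $V\vDash l$ means $l\in V$, and satisfaction extends compositionally to the connectives. It is thus monotone in $V$. We also allow the empty conjunction $\top$, but only as a whole formula or as a conjunct in a conjunction of triggers.

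Each event $e$ has a trigger $tri(e)\in\mathcal P$ and a set $\mathit{eff}(e)$ of literals. Actions occur as a scenario prescribes. Exogenous events occur when their triggers hold, subject to priorities. A *causal setting* $\chi$ has a trace
$$S_{-1},E_{-1},S_0,E_0,\dots,E_{N-1},S_N .$$
Here $S_{-1}=\varnothing$, and $E_{-1}$ has one event $ini_l$ with effect $l$ for each $l\in S_0$. The state $S_{s+1}$ is obtained from $S_s$ by adding the effects of $E_s$ and deleting their complements.

An *occurrence* is a pair $(e,s)$ with $e\in E_s$. It is exogenous if $e$ is; the events $ini_l$ are not. We regard the trace as part of the input. The traces in our reductions are computable in polynomial time, so the lower bounds do not depend on this choice.

## 4 Related Causal Inquiries

The NESS test is due to Wright (1985). It counts a condition as a cause when it is a necessary element of a sufficient set of actual conditions. Its action-language form comes from Sarmiento et al. (2022a, 2022b), and Munro et al. (2023) apply it to argumentation. We know of no earlier correctness theorem for it beyond minimal DNFs, and of no complexity classification.

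Other approaches compute different relations. Batusov and Soutchanski (2018) work in the situation calculus, and Gelfond et al. (2023) develop their own account of causes in ASP. Özcan et al. (2025) use ASP to find actual causes in binary structural models. Caltais et al. (2026) relate Halpern–Pearl causes in fault trees to minimal cut sets, with an exact correspondence for trees and DNFs. The relation studied here minimises twice, over literals and over concurrent events, and then recurses through time.

The Boolean part of our problem is well studied. Belonging to a minimal sufficient set is a form of variable dependence (Lang et al., 2003), and certifying it by a set that the variable makes sufficient is standard (Huang et al., 2023). Goldsmith et al. (2008) study the complexity of prime implicants of monotone formulas. The reduction in Theorem 4 adapts known constructions for read-twice monotone formulas; see Elbassioni et al. (2011), and Kozachinskiy (2018), who also describes those of Gurvich and of Boros et al. We claim no new hardness technique there.

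Theorem 1 uses the saturation method of Eiter and Gottlob (1995). Theorem 5 records assignments as forbidden objects, in the spirit of Schaefer's (1978) reduction for Geography.

## 5 Actual Causality

Fix a causal setting and a time $0\le t\le N$.

**Definition 1 (producers).** For $l\in S_t$, let $s<t$ be the last time with $l\notin S_s$. The set of *producers* of $l$ is
$$P_t(l)=\{(e,s): e\in E_s,\ l\in \mathit{eff}(e)\}.$$
It is nonempty.

**Definition 2 (direct NESS-causes).** A *backing* of $(\psi,t)$ is an inclusion-minimal $W\subseteq S_t$ with $W\vDash\psi$. A *direct set* for $(\psi,t)$ is, for some backing $W$, an inclusion-minimal set of occurrences meeting $P_t(l)$ for every $l\in W$. A *direct NESS-cause* is a member of a direct set.

This is Definition 9 of Sarmiento et al. (2022a), with $W$ partitioned according to the time at which each literal last became true. Their wording leaves the partition open. Their Example 4 and the proof of their Proposition 2 use this one, and we adopt it throughout. Their persistence condition then holds automatically. Their separate minimality conditions at each time amount to global minimality, since each $P_t(l)$ lies within one time point.

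For a set $R$ of occurrences, let $R(s)$ be its part at time $s$. Let $tri(R(s))$ be the conjunction of the triggers in $R(s)$, or $\top$ if there are none.

**Definition 3 (NESS-causes).** A *relaxed sufficient set* for $(\psi,t)$ is a set
$$D=(C\setminus R)\cup\bigcup_{0\le s<t}O_s,$$
where $C$ is a direct set for $(\psi,t)$, the set $R\subseteq C$ consists of exogenous occurrences, and each $O_s$ is a relaxed sufficient set for $(tri(R(s)),s)$.

*Strict sufficient sets* are defined by the same recursion, with each $O_s$ strict and $O_s\cap C=\varnothing$. A relaxed or strict *NESS-cause* is a member of a sufficient set of that kind.

The only sufficient set for $\top$ is empty, so $R=\varnothing$ gives $D=C$. Definition 10 of Sarmiento et al. (2022a) requires $R=C\setminus D$ and $\bigcup_sO_s=D\setminus C$, which is the strict version. That only exogenous occurrences can be removed is stipulated in their discussion of that definition.

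**Definition 4 (actual causes).** The relaxed or strict *actual causes* of an occurrence $(e,t)$ are the NESS-causes of $(tri(e),t)$ of the same kind.

The program $\Pi_0$ declares every producer of a literal a direct cause of it. It then passes direct causes from each true subformula to its parent whenever the parent is true. Example 2 is an instance of a general failure of this method.

**Proposition 1 (unsoundness of $\Pi_0$).** Let $\psi$ be a subsumption-minimal DNF with a consistent term containing at least two distinct literals. In some causal setting, $\Pi_0$ reports a direct NESS-cause of $(\psi,1)$ that belongs to no direct set.

The step that fails is the "if" direction of Proposition 2 of Sarmiento et al. (2022a). To correct it, we identify the literals that can be produced without making a given producer superfluous. For $x\in P_t(l)$, put
$$A_t(x,l)=\{m\in S_t\setminus\{l\} : P_t(m)\not\subseteq P_t(l)\setminus\{x\}\}.$$
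Call a set $V$ of literals a *witness for $l$ in $\psi$* if $V\nvDash\psi$ and $V\cup\{l\}\vDash\psi$.

**Proposition 2 (direct NESS-causes of any formula).** An occurrence $x$ is a direct NESS-cause of $(\psi,t)$ iff, for some $l\in S_t$ with $x\in P_t(l)$, there is a witness $V\subseteq A_t(x,l)$ for $l$ in $\psi$.

The two minimisations have become a single test. Moreover, $A_t(x,l)$ does not depend on $\psi$. This lets us treat simultaneous triggers separately.

**Proposition 3 (causal chains).** An occurrence $x$ is a relaxed NESS-cause of $(\psi,t)$ iff there are occurrences $x=x_0,\dots,x_k$, with $k\ge0$, such that:

- for $1\le i\le k$, the occurrence $x_i=(e_i,s_i)$ is exogenous and $x_{i-1}$ is a direct NESS-cause of $(tri(e_i),s_i)$;
- $x_k$ is a direct NESS-cause of $(\psi,t)$.

For many formulas, a witness can be read from the syntax tree.

**Definition 5 (modular formulas).** Literals are *modular*. Suppose $\theta(z_1,\dots,z_k)$ is a negation-free DNF or CNF, and $\varphi_1,\dots,\varphi_k$ are modular formulas no two of which share a literal. Then $\theta(\varphi_1,\dots,\varphi_k)$ is modular.

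The placeholders may repeat in $\theta$, which need not be minimal. So all DNFs and CNFs are modular. So are all *read-once* formulas, in which each literal occurs at most once.

For a leaf $p$ of $\psi$ labelled $l$, let $N(p)$ be the set of literals $m\ne l$ of $\psi$ such that the lowest ancestor of $p$ whose subformula contains $m$ is a conjunction.

**Proposition 4 (one candidate per leaf).** Let $\psi$ be modular, and let $A$ be any set of literals with $l\notin A$. If some subset of $A$ is a witness for $l$ in $\psi$, then so is $N(p)\cap A$ for some leaf $p$ labelled $l$.

## 6 Logic Programs for Actual Causality

We use answer set semantics (Gelfond and Lifschitz, 1991). An atom is entailed *bravely* if it is in some answer set, and *cautiously* if it is in all of them. Grounding retains only the rule instances whose positive bodies can be derived.

A conditional literal `p(H) : in(G,H)` abbreviates the conjunction of `p(H)` over the children `H` of `G`. A choice rule `{a} :- B` abbreviates the usual pair of normal rules.

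The input consists of $\chi$ and a finite set $\Psi\subseteq\mathcal P$ of formulas of interest. It is described by the following facts $\pi_{tr}$:

- `time(t)` for $0\le t\le N$, `literal(l)` for each literal, and `holds(l,t)` for $l\in S_t$;
- `makes(o(e,s),l)` for $e\in E_s$ and $l\in \mathit{eff}(e)\setminus S_s$, including $s=-1$;
- `conj(g)`, `disj(g)`, `in(g,h)` and `root(g)` for the syntax trees of all triggers and all members of $\Psi$;
- `trig(o(e,s),g)` for each occurrence with $s\ge0$, where `g` is the root of $tri(e)$, and `exo(o(e,s))` if it is exogenous.

Gates have distinct names, and leaves are named by their literals. A formula consisting of one literal is wrapped in a unary conjunction. We identify a formula with its root.

### The Common Program $\pi_{core}$

The first rules compute $P_t(l)$ and $A_t(x,l)$.

```
(1)  prod(o(E,S),L,S+1)  :- makes(o(E,S),L).
(2)  prod(X,L,T+1)       :- prod(X,L,T), holds(L,T+1).
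(3)  query(q(X,L,G,T))   :- root(G), prod(X,L,T).
(4)  avail(q(X,L,G,T),M) :- query(q(X,L,G,T)), prod(X,M,T), M != L.
(5)  avail(q(X,L,G,T),M) :- query(q(X,L,G,T)), prod(Y,M,T),
                            not prod(Y,L,T).
```

A *test* `Z` for a query divides the available literals into a candidate witness $V$, marked `yes`, and the rest, marked `no`. The test fails if $V\vDash\psi$ or $V\cup\{l\}\nvDash\psi$.

```
(6)  sat(Z,M)   :- yes(Z,M).
(7)  sat(Z,G)   :- test(Z,Q), conj(G), sat(Z,H) : in(G,H).
(8)  sat(Z,G)   :- disj(G), in(G,H), sat(Z,H).
(9)  unsat(Z,M) :- no(Z,M).
(10) unsat(Z,M) :- test(Z,q(X,L,G,T)), literal(M), M != L,
                   not avail(q(X,L,G,T),M).
(11) unsat(Z,G) :- conj(G), in(G,H), unsat(Z,H).
(12) unsat(Z,G) :- test(Z,Q), disj(G), unsat(Z,H) : in(G,H).
(13) fail(Z)    :- test(Z,q(X,L,G,T)), sat(Z,G).
(14) fail(Z)    :- test(Z,q(X,L,G,T)), unsat(Z,G).
```

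Successful tests give direct causes. Rules (16)–(18), adapted from $\Pi_0$, join them into chains.

```
(15) direct_ness(X,h(G,T)) :- test(Z,q(X,L,G,T)), not fail(Z).
(16) ness(X,H)        :- direct_ness(X,H).
(17) ness(X,H)        :- actual(X,Y), exo(Y), direct_ness(Y,H).
(18) actual(X,o(E,T)) :- trig(o(E,T),G), ness(X,h(G,T)).
```

### Arbitrary Formulas

Let $\Pi_\vee$ consist of $\pi_{tr}$, $\pi_{core}$ and the following rules. They guess one candidate per query and saturate it if it fails.

```
(19) test(Q,Q)          :- query(Q).
(20) yes(Q,M) ; no(Q,M) :- avail(Q,M).
(21) yes(Q,M)           :- fail(Q), avail(Q,M).
(22) no(Q,M)            :- fail(Q), avail(Q,M).
```

**Theorem 1 (soundness and completeness for all formulas).** For every $\chi$ and $\Psi$, the program $\Pi_\vee$ has a grounding of polynomial size and at least one answer set. For every answer set $M$, every $\psi\in\Psi$, every time $t$, and all occurrences $x,y$ with $y$ at a nonnegative time:

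1. `direct_ness(x,h(ψ,t))` $\in M$ iff $x$ is a direct NESS-cause of $(\psi,t)$;
2. `ness(x,h(ψ,t))` $\in M$ iff $x$ is a relaxed NESS-cause of $(\psi,t)$;
3. `actual(x,y)` $\in M$ iff $x$ is a relaxed actual cause of $y$.

Thus any single answer set gives all three relations, and brave and cautious entailment agree on them.

### Modular Formulas

Let $\Pi_{mod}$ consist of $\pi_{tr}$, $\pi_{core}$ and the following rules. They test the candidates of Proposition 4, with `P` standing for the parent of the leaf.

```
(23) below(G,G)    :- in(G,H).
(24) below(G,K)    :- below(G,H), in(H,K).
(25) test(c(q(X,L,G,T),P),q(X,L,G,T))
                   :- query(q(X,L,G,T)), below(G,P), in(P,L).
(26) lower(K,P,M)  :- in(K,H), below(H,P), below(H,M).
(27) yes(c(Q,P),M) :- test(c(Q,P),Q), avail(Q,M), conj(K),
                      below(K,P), below(K,M), not lower(K,P,M).
(28) no(Z,M)       :- test(Z,Q), avail(Q,M), not yes(Z,M).
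```

**Theorem 2 (stratified soundness and completeness).** The program $\Pi_{mod}$ is stratified and has a grounding of polynomial size. On every input, its unique answer set satisfies the "only if" directions of statements 1–3 of Theorem 1. If every trigger and every member of $\Psi$ is modular or $\top$, it satisfies both directions.

**Remark 1 (counting every producer).** One may prefer to count every producer of every literal of a backing as a direct cause. This is what $\Pi_0$ computes on minimal DNFs. For that relation, replace (4) and (5) by

```
avail(q(X,L,G,T),M) :- query(q(X,L,G,T)), holds(M,T), M != L.
```

Theorems 1 and 2 then hold for this relation and its chains. Indeed, $l\in S_t$ belongs to a backing iff it has a witness inside $S_t\setminus\{l\}$, and the remaining arguments apply to any set of available literals. So the extension beyond DNFs holds whether one repairs the program or the definition.

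### Strict NESS-Causes and Sufficient Sets

Let $\Pi_{set}(\psi,t)$ consist of $\pi_{tr}$ with $\Psi=\{\psi\}$, rules (1) and (2), the fact `ask(ψ,t)`, and the rules below. The first group builds the recursion tree of Definition 3 and chooses $W$, $C$ and $R$ at each node.

```
(29) node(r,T)      :- ask(G,T).
(30) node(n(K,S),S) :- node(K,T), time(S), S < T.
(31) {back(K,L)}    :- node(K,T), holds(L,T).
(32) {dir(K,X)}     :- node(K,T), prod(X,L,T).
(33) {rem(K,X)}     :- dir(K,X), exo(X).
(34) need(r,G)      :- ask(G,T).
(35) need(n(K,S),G) :- rem(K,o(E,S)), trig(o(E,S),G).
```

The second group checks that $W$ is a backing and $C$ a corresponding direct set. The constant `none` is fresh.

```
(36) drop(none).    drop(L) :- literal(L).
(37) val(K,D,L) :- back(K,L), drop(D), D != L.
(38) val(K,D,G) :- node(K,T), drop(D), conj(G), val(K,D,H) : in(G,H).
(39) val(K,D,G) :- disj(G), in(G,H), val(K,D,H).
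(40) lost(K,D)  :- need(K,G), drop(D), not val(K,D,G).
(41)            :- lost(K,none).
(42)            :- back(K,L), not lost(K,L).
(43) hit(K,L,X) :- node(K,T), back(K,L), dir(K,X), prod(X,L,T).
(44) met(K,L)   :- hit(K,L,X).
(45) twice(K,L) :- hit(K,L,X), hit(K,L,Y), X != Y.
(46) vital(K,X) :- hit(K,L,X), not twice(K,L).
(47)            :- back(K,L), not met(K,L).
(48)            :- dir(K,X), not vital(K,X).
```

The last group assembles the sufficient set and enforces disjointness.

```
(49) cause(K,X) :- dir(K,X), not rem(K,X).
(50) cause(K,X) :- cause(n(K,S),X).
(51)            :- dir(K,X), cause(n(K,S),X).
```

**Theorem 3 (soundness and completeness for the strict definition).** Let $\chi$, $\psi\in\mathcal P$ and $t$ be arbitrary. As $M$ ranges over the answer sets of $\Pi_{set}(\psi,t)$, the sets $\{x:\texttt{cause(r,}x\texttt{)}\in M\}$ are exactly the strict sufficient sets for $(\psi,t)$. Without (51), they are exactly the relaxed ones. The grounding has size at most $2^t$ times a polynomial in the input size.

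In particular, brave entailment gives the strict NESS-causes of $(\psi,t)$. Taking $\psi=tri(e)$ gives the strict actual causes of $(e,t)$.

### Limits of Any Translation

We use the following bounds for ground programs (Dantsin et al., 2001). Entailment for stratified programs is in P. For normal programs, brave entailment is in NP and cautious entailment is in coNP. For disjunctive programs, they are in $\Sigma_2^p$ and $\Pi_2^p$.

Let $\mathcal P(d,k)$ consist of $\top$ and the formulas of depth at most $d$ in which each literal occurs at most $k$ times.

**Theorem 4 (dichotomy by depth and repetition).** Deciding direct NESS-causation, relaxed NESS-causation or relaxed actual causation is in NP. Fix $d,k\ge1$, and restrict the queried formula and all triggers to $\mathcal P(d,k)$. Each of the three problems is in P if $d\le2$ or $k=1$, and NP-complete otherwise.

So no polynomial-time translation into ground stratified programs covers all formulas, unless P = NP. No such translation into ground normal programs does so under cautious entailment, unless NP = coNP. In this sense Theorem 1 needs disjunction.

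**Theorem 5 (complexity of the strict definition).** Deciding strict NESS-causation or strict actual causation is PSPACE-complete. Hardness holds without priorities, with one effect per event, with no shared effects, and with the queried formula and all exogenous triggers negation-free subsumption-minimal DNFs. Even under these restrictions:

1. No polynomial-time translation into ground disjunctive programs is sound and complete, bravely or cautiously, unless $\mathrm{PSPACE}=\Sigma_2^p$.
2. No translation into ground normal programs running in time $2^{o(t)}\cdot\mathrm{poly}$ is bravely sound and complete, unless 3-DNF tautologies in $n$ variables can be recognised in nondeterministic time $2^{o(n)}$.

The nondeterministic form of the exponential time hypothesis (see Carmosino et al., 2016) excludes the last possibility. Under that hypothesis, the exponent in Theorem 3 is optimal up to a constant factor.

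## 7 Conclusion

We have given sound and complete programs for NESS causality on all formulas of the action language. Direct causes and their chains admit a polynomial translation, which can be stratified for modular formulas. The disjointness condition in the published recursion makes causation PSPACE-complete, although the exponential cost can be confined to the time of the effect. Together with Example 3, this is a reason to prefer the relaxed definition in applications.

We have proved the programs correct but have not evaluated them on a solver. We do not claim that modular formulas form the largest tractable class. Conditional effects and prevention remain to be treated.

# Appendix

## Proofs of the Propositions on Causal Relations

**Proof of Proposition 1.** Let $K$ be the given term, let $p\in K$, and let $S$ be a state containing $K$. Start in the state complementary to $S$. At time 0, perform an action $a$ with effect $\{p\}$ and an action $b$ with effect $S$. Then $S_1=S$, the term $K$ is true, and $(a,0)$ produces $p$. Hence $\Pi_0$ reports $(a,0)$.

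By subsumption minimality, $\{p\}\nvDash\psi$. Every backing therefore contains a literal other than $p$, whose only producer is $(b,0)$. That occurrence produces every literal of $S$, so the only direct set is $\{(b,0)\}$. ∎

All literals of $S_1$ are false at time 0 in this construction. The counterexample thus does not depend on our choice of partition in Definition 2.

**Proof of Proposition 2.** [⇒] Let $x\in C$, where $C$ is a direct set with backing $W$. By minimality of $C$, there is $l\in W$ with $C\cap P_t(l)=\{x\}$. By minimality of $W$, the set $V=W\setminus\{l\}$ is a witness. For $m\in V$, the set $C$ meets $P_t(m)$ but misses $P_t(l)\setminus\{x\}$. Hence $m\in A_t(x,l)$.

[⇐] Choose a backing $W\subseteq V\cup\{l\}$. It contains $l$, because no subset of $V$ satisfies $\psi$. Let $C^*$ be the set of all occurrences outside $P_t(l)\setminus\{x\}$. It meets $P_t(m)$ for each $m\in V$, by the definition of $A_t(x,l)$, and it meets $P_t(l)$ in $x$ alone. Shrink $C^*$ to a minimal set meeting $P_t(m)$ for all $m\in W$. The result is a direct set containing $x$. ∎

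**Proof of Proposition 3.** First, a direct NESS-cause of a conjunction is a direct NESS-cause of some conjunct. Indeed, a witness $V$ from Proposition 2 falsifies some conjunct, while $V\cup\{l\}$ satisfies all of them. So $V$ is a witness for that conjunct, inside the same set $A_t(x,l)$. It follows that a chain to a conjunction is also a chain to some conjunct.

[⇒] We use induction on $t$, for all formulas at once. Let $x$ belong to $(C\setminus R)\cup\bigcup_sO_s$. If $x\in C$, take $k=0$. Otherwise $x\in O_s$ for some $s<t$, and induction gives a chain from $x$ to $(tri(R(s)),s)$. It is a chain to $(tri(u),s)$ for some $(u,s)\in R(s)$. This occurrence is exogenous and belongs to $C$, so we append it.

[⇐] We use induction on $k$. Choose a direct set $C$ containing $x_k$. If $k=0$, take $R=\varnothing$. Otherwise take $R=\{x_k\}$. By induction, $(tri(e_k),s_k)$ has a relaxed sufficient set containing $x$, which we use as $O_{s_k}$. ∎

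**Proof of Proposition 4.** We use induction on Definition 5. If $\psi$ is a literal and a witness exists, then $\psi=l$, and $N(p)=\varnothing$ is a witness.

Let $\psi=\theta(\varphi_1,\dots,\varphi_k)$, where every placeholder occurs in $\theta$, and let $V\subseteq A$ be a witness. The literal $l$ occurs in exactly one $\varphi_j$, say $\varphi_1$. Regard $\theta$ as a monotone function of the set of indices of true placeholders, and put
$$I=\{j\ge2:V\vDash\varphi_j\},\qquad J=\{j\ge2:A\vDash\varphi_j\}.$$
Then $I\subseteq J$. Adding $l$ can change only $\varphi_1$, so $V$ is a witness in $\varphi_1$, and
$$\theta(I)=0,\qquad\theta(I\cup\{1\})=1.$$
By induction, $\varphi_1$ has a leaf $p_1$ labelled $l$ such that $N(p_1)\cap A$, computed within $\varphi_1$, is a witness in $\varphi_1$.

Let $p$ be the copy of $p_1$ in any copy of $\varphi_1$, and put $V'=N(p)\cap A$. On the literals of $\varphi_1$, the sets $N(p)$ and $N(p_1)$ agree, so $V'$ is a witness in $\varphi_1$. Put $I'=\{j\ge2:V'\vDash\varphi_j\}$. It remains to choose the copy so that $\theta(I')=0$ and $\theta(I'\cup\{1\})=1$. We use the fact that the empty set satisfies no modular formula.

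*Case 1: $\theta$ is a DNF.* Some term $K$ satisfies $1\in K\subseteq I\cup\{1\}$. Take $p$ in that term. For $j\in K\setminus\{1\}$, every literal of $\varphi_j$ is in $N(p)$. For $j\notin K$, none is. Since $K\setminus\{1\}\subseteq J$, we get $I'=K\setminus\{1\}\subseteq I$. Therefore $\theta(I')=0$ and $\theta(I'\cup\{1\})=\theta(K)=1$.

*Case 2: $\theta$ is a CNF.* Some clause $K$ is disjoint from $I$, and it must contain 1. Take $p$ in that clause. For $j\in K\setminus\{1\}$, no literal of $\varphi_j$ is in $N(p)$. For $j\notin K$, all are. Thus $I'=J\setminus K\supseteq I$. The clause $K$ gives $\theta(I')=0$, and monotonicity gives $\theta(I'\cup\{1\})=1$. ∎

## Proofs of Soundness and Completeness

We use the splitting theorem (Lifschitz and Turner, 1994). Suppose no atom of a lower part of a program occurs in a head of the upper part. Then the answer sets are exactly the unions of an answer set of the lower part with an answer set of the upper part simplified by it.

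**Lemma 1.** Rules (1) and (2) derive `prod(x,l,t)` iff $l\in S_t$ and $x\in P_t(l)$. For each query `q(x,l,ψ,t)`, rules (4) and (5) mark exactly $A_t(x,l)$ as available.

*Proof.* For the first claim, use induction on $t\ge0$. If $l\in S_t\setminus S_{t-1}$, only (1) applies, and it gives the producers. If $l\in S_t\cap S_{t-1}$, only (2) applies, and $P_t(l)=P_{t-1}(l)$. If $l\notin S_t$, neither applies.

For the second claim, $P_t(m)\not\subseteq P_t(l)\setminus\{x\}$ holds iff $x\in P_t(m)$ or some producer of $m$ is outside $P_t(l)$. The latter forces $m\ne l$. These two cases are rules (4) and (5). ∎

**Lemma 2.** Let $Z$ be a test for `q(x,l,ψ,t)`, with available set $A$. Suppose its `yes` atoms mark $V\subseteq A$ and its `no` atoms mark $A\setminus V$. Then rules (6)–(14) derive `fail(Z)` iff $V$ is not a witness for $l$ in $\psi$.

*Proof.* The rules derive `sat(Z,g)` iff $V\vDash g$, and `unsat(Z,g)` iff $V\cup\{l\}\nvDash g$. For literals this follows from (6), (9) and (10). For gates it follows by structural induction from (7), (8), (11) and (12). Now apply (13) and (14). ∎

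**Proof of Theorem 1.** There are polynomially many queries, and each gives polynomially many rule instances. This bounds the grounding.

Split the program into three layers. The lowest consists of the facts, rules (1)–(5) and rule (19). It is stratified, and Lemma 1 describes its unique answer set.

The middle layer consists of (6)–(14) and (20)–(22). After simplification, it is a union of negation-free programs over disjoint sets of atoms, one for each query. Its answer sets are the unions of one minimal model of each of these programs.

Fix a query $Q$ with available set $A$. For $V\subseteq A$, mark $V$ with `yes` and $A\setminus V$ with `no`. Let $M_V$ be the closure of these atoms under all the rules for $Q$ except (20). Each $M_V$ is a model. Every model contains some $M_V$: take $V$ to be the set that the model marks with `yes`, and use (20). So the minimal models are the minimal members of the family $(M_V)_{V\subseteq A}$.

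By Lemma 2, there are two cases.

- If $V$ is a witness, rules (21) and (22) never apply, and `fail(Q)` $\notin M_V$.
- Otherwise `fail(Q)` $\in M_V$. Then $M_V$ contains all the `yes` and `no` atoms for $A$, so it contains every $M_{V'}$.

If a witness exists, its model is strictly contained in every model of the second kind, so no minimal model contains `fail(Q)`. If none exists, every minimal model contains `fail(Q)`.

The top layer, (15)–(18), simplifies to a definite program. Hence an answer set exists. By Proposition 2, rule (15) derives exactly the direct NESS-causes of all triggers and all members of $\Psi$. Rules (16)–(18) derive `ness` exactly along the chains of Proposition 3. Finally, (18) is Definition 4. ∎

**Proof of Theorem 2.** Order the predicates as follows:

1. the facts, `prod`, `query`, `below`, `lower` and `test`;
2. `avail`;
3. `yes`;
4. `no`, `sat`, `unsat` and `fail`;
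5. the three causal predicates.

This is a stratification. There is at most one test for each query and gate, so the grounding is polynomial.

The atom `below(g,k)` says that $k$ lies in the subtree of the gate $g$. The last three conditions of (27) therefore say that `K` is the lowest gate containing both `P` and the literal `M`. Thus the tests for `q(x,l,ψ,t)` examine exactly the sets $N(p)\cap A_t(x,l)$, for the leaves $p$ of $\psi$ labelled $l$.

By Lemma 2 and Proposition 2, every derived direct cause is correct. By Proposition 4, every direct cause of a modular formula is derived, and $\top$ has none. Rules (16)–(18) are monotone in `direct_ness`, so both conclusions pass to `ness` and `actual` through Proposition 3. ∎

**Proof of Theorem 3.** The nodes correspond to the strictly decreasing sequences over $\{0,\dots,t-1\}$. There are $2^t$ of them, and each gives polynomially many rule instances.

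By splitting, an answer set is determined by a choice of sets $W_K$, $C_K$ and $R_K$ at every node $K$, made by (31)–(33). The other rules are stratified over these choices. A choice gives an answer set iff it violates no constraint.

Let $t_K$ be the time of $K$, and let $\psi_K$ be the conjunction of the formulas that $K$ needs. Rules (34) and (35) give $\psi_r=\psi$ and $\psi_{n(K,s)}=tri(R_K(s))$.

By structural induction, `val(K,d,g)` holds iff $W_K\setminus\{d\}\vDash g$. Constraints (41) and (42) thus say that $W_K$ satisfies $\psi_K$, and that deleting any one literal destroys this. By monotonicity, they hold iff $W_K$ is a backing of $(\psi_K,t_K)$.

By Lemma 1, constraint (47) says that $C_K$ meets $P_{t_K}(l)$ for every $l\in W_K$. Constraint (48) says that each member of $C_K$ is alone in one of these intersections. Together they say that $C_K$ is a direct set for the backing $W_K$.

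Let $D_K$ be the set marked by `cause` at $K$. Rules (49) and (50) give
$$D_K=(C_K\setminus R_K)\cup\bigcup_{0\le s<t_K}D_{n(K,s)},$$
and (51) says that every $D_{n(K,s)}$ misses $C_K$.

Once $R_K$ is fixed, the choices in different child subtrees are independent. By induction on $t_K$, the sets $D_K$ obtainable within the subtree of $K$ are therefore exactly the strict sufficient sets for $(\psi_K,t_K)$. Without (51), the same induction gives the relaxed ones. Take $K=r$. ∎

## Proofs of the Complexity Bounds

**Proof of Theorem 4.** A witness from Proposition 2 certifies a direct cause. Times increase strictly along a chain, so a chain has at most $t+1$ links, each with such a certificate. This proves membership in NP.

If $d\le2$ or $k=1$, every formula other than $\top$ is modular, and Theorem 2 gives a polynomial algorithm.

It remains to prove hardness for $\mathcal P(3,2)$. Take a CNF with nonempty clauses $K_1,\dots,K_m$. Introduce a fluent $z$, and a fluent $y_{j,\lambda}$ for each literal $\lambda\in K_j$. Put $Y_\lambda=\bigvee_{j:\lambda\in K_j}y_{j,\lambda}$ and
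$$\psi=\Big(z\wedge\bigwedge_j\bigvee_{\lambda\in K_j}y_{j,\lambda}\Big)\vee\bigvee_v\,(Y_v\wedge Y_{\neg v}),$$
where $v$ ranges over the variables occurring with both signs. Then $\psi\in\mathcal P(3,2)$.

All fluents start false, and each is made true at time 0 by its own action, with trigger $\top$. Let $x$ be the producer of $z$. Every $y_{j,\lambda}$ belongs to $A_1(x,z)$. A set of these fluents is a witness for $z$ iff it selects a literal in every clause and never selects complementary literals. So $x$ is a direct NESS-cause of $(\psi,1)$ iff the CNF is satisfiable.

No producer is exogenous, so NESS-causes and direct causes coincide here. For actual causation, add an exogenous event with trigger $\psi$ and a fresh effect, and query its occurrence at time 1. ∎

**Proof of Theorem 5.** Say that $(\varphi,t)$ *avoids* a set $F$ of occurrences if it has a strict sufficient set disjoint from $F$. Definition 3 gives the following equivalence.

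> (★) The pair $(\varphi,t)$ avoids $F$ iff there are a direct set $C$ and a set $R$ of exogenous occurrences, with $C\cap F\subseteq R\subseteq C$, such that $(tri(R(s)),s)$ avoids $F\cup C$ for all $0\le s<t$.

*Membership.* Evaluate (★) recursively, trying all backings and all choices of $C$ and $R$. To require that the sufficient set contain $x$, require either that $x\in C\setminus R$ or that one recursive call carry the same requirement. Start with $F=\varnothing$. The depth is at most $t+1$, and each call uses polynomial space.

*Construction.* Deciding the truth of
$$\Phi=Q_1v_1\cdots Q_nv_n\,\mu$$
with $\mu$ in DNF is PSPACE-complete. This follows from the CNF case (Stockmeyer and Meyer, 1973) by complementation. We may assume that $\mu$ has at least one term, that its terms are nonempty and consistent, and that no term contains another.

All fluents start false. Each has its own event, whose only effect is to make it true. The fluent $z$ and the *markers* $m_{v_i},m_{\neg v_i}$ are made true by actions at time 0. The other fluents have exogenous events, with these triggers.

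| Fluent | Trigger |
|---|---|
| $g_{n+1}$ | $\mu$, with each literal $\lambda$ replaced by $m_\lambda$ |
| $g_i$, if $Q_i=\exists$ | $(g_{i+1}\wedge m_{v_i})\vee(g_{i+1}\wedge m_{\neg v_i})$ |
| $a_i$, if $Q_i=\forall$ | $g_{i+1}\wedge m_{v_i}$ |
| $c_i$, if $Q_i=\forall$ | $g_{i+1}\wedge m_{\neg v_i}$ |
| $b_i$, if $Q_i=\forall$ | $c_i$ |
| $g_i$, if $Q_i=\forall$ | $a_i\wedge b_i$ |
| $g_0$ | $z\wedge g_1$ |

Each fluent $f$ becomes true once and stays true. Its unique producer is the first occurrence of its event, at a time $\tau(f)$. We identify $f$ with this producer.

The times are as follows. First, $\tau(g_{n+1})=1$. At an existential level, $\tau(g_i)=\tau(g_{i+1})+1$. At a universal level, $a_i$ and $c_i$ occur one step after $g_{i+1}$, then $b_i$ occurs, and then $g_i$. In particular, $\tau(a_i)\ne\tau(b_i)$. Finally, $g_0$ is strictly last, and $\tau(g_0)\le3n+2$.

Let $U$ be the set of fluents in the table. Put $\psi=\bigwedge U$ and $t=3n+3$. All restrictions in the theorem hold. We show that $z$ is a strict NESS-cause of $(\psi,t)$ iff $\Phi$ is true.

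*Evaluating the quantifiers.* For $f\in U$, write $\mathrm{Av}(f,F)$ if the trigger of $f$, at time $\tau(f)$, avoids $F$. For an assignment $\alpha$ to $v_1,\dots,v_{i-1}$, put
$$F_\alpha=U\cup\{z\}\cup\{m_\lambda:\alpha\text{ makes }\lambda\text{ false}\}.$$
We claim that $\mathrm{Av}(g_i,F_\alpha)$ holds iff $Q_iv_i\cdots Q_nv_n\,\mu$ is true under $\alpha$.

We use downward induction on $i$, from $n+1$ to 1. Every forbidden set that arises contains $U$. So in (★) all exogenous members of $C$ must be removed, and a choice of $C$ containing a forbidden action fails.

*Base case.* The direct sets for the trigger of $g_{n+1}$ are the marker sets of the terms of $\mu$. Such a set misses $F_\alpha$ iff its term is true under $\alpha$.

*Existential step.* The direct sets for the trigger of $g_i$ are $\{g_{i+1},m_\lambda\}$, for $\lambda\in\{v_i,\neg v_i\}$. Neither marker is in $F_\alpha$. By (★),
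$$\mathrm{Av}(g_i,F_\alpha)\iff \mathrm{Av}(g_{i+1},F_\alpha\cup\{m_{v_i}\})\ \text{ or }\ \mathrm{Av}(g_{i+1},F_\alpha\cup\{m_{\neg v_i}\}).$$
The two forbidden sets are $F_{\alpha,v_i=0}$ and $F_{\alpha,v_i=1}$, so the induction hypothesis applies.

*Universal step.* The only direct set for the trigger of $g_i$ is $\{a_i,b_i\}\subseteq U$. Its members occur at different times, so (★) requires both $\mathrm{Av}(a_i,F_\alpha)$ and $\mathrm{Av}(b_i,F_\alpha)$. Further applications of (★) give
$$\mathrm{Av}(a_i,F_\alpha)\iff\mathrm{Av}(g_{i+1},F_{\alpha,v_i=0}),$$
$$\mathrm{Av}(b_i,F_\alpha)\iff\mathrm{Av}(c_i,F_\alpha)\iff\mathrm{Av}(g_{i+1},F_{\alpha,v_i=1}).$$
This proves the claim.

The trigger of $g_0$ has the single direct set $\{z,g_1\}$. Hence
$$\mathrm{Av}(g_0,U)\iff\mathrm{Av}(g_1,U\cup\{z\})\iff\Phi\text{ is true}.$$

*Correctness of the reduction.* The only direct set for $(\psi,t)$ is $U$.

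Suppose $\Phi$ is true. Take $R=\{g_0\}$, and choose a strict sufficient set for the trigger of $g_0$ that misses $U$. This set contains $z$, since actions cannot be removed. So $z$ is a strict NESS-cause of $(\psi,t)$.

Conversely, suppose $z$ is such a cause. Since $z\notin U$, it belongs to some $O_s$ in Definition 3, and $O_s\cap U=\varnothing$. The fluent $z$ appears only in the trigger of $g_0$, and $g_0$ appears in no trigger. By induction on time, a formula containing neither $z$ nor $g_0$ has no sufficient set containing $z$. Therefore $g_0\in R(s)$. As $g_0$ is strictly last, $R(s)=\{g_0\}$. Thus $\mathrm{Av}(g_0,U)$ holds, and $\Phi$ is true.

For actual causation, add an exogenous event with trigger $\psi$, and query its occurrence at time $t$. Its effect is a fresh fluent that appears in no formula, so the sufficient sets above do not change.

*Consequences.* A translation as in part 1 would put a PSPACE-complete problem in $\Sigma_2^p$ or $\Pi_2^p$. Since PSPACE is closed under complement, either case gives $\mathrm{PSPACE}=\Sigma_2^p$.

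For part 2, take all quantifiers universal and $\mu$ in 3-DNF. The instance has size polynomial in $n$, and $t=3n+3$. The translation would produce a ground normal program in time $2^{o(n)}$. Guessing and checking an answer set that contains the query atom would then certify that $\mu$ is a tautology, in nondeterministic time $2^{o(n)}$. ∎
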